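# Dimension-Free Learning of Latent Convex Objectives without the Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex Lipschitz losses on a bounded Euclidean domain can be learned from a number of samples that does not depend on the dimension. We prove that this survives an unknown, non-smooth change of coordinates. Suppose the sample losses are Lipschitz and become convex on a bounded latent set under a common representation with a Lipschitz inverse. Then a one-pass estimator that never sees the representation has excess risk $O(1/\sqrt{\log n})$ in every dimension, for independent or polynomially $\beta$-mixing streams. The proof derives generalization from the Markov convexity of Hilbert space. If only the population risk is latent convex, every estimator can incur excess risk of order $\min\{1,\sqrt{d/n}\}$. For Lipschitz representations with a smooth, strongly convex latent risk, weakly convex latent samples, controlled noise and sufficiently fast $\phi$-mixing, we also obtain a dimension-free $O_P(1/n)$ rate. Further regularity gives asymptotic normality. These guarantees are statistical: the estimators solve non-convex subproblems exactly.

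## 1. Introduction

Convexity gives a learning problem two benefits. It removes spurious local minima, and it permits generalization at a rate independent of the number of parameters. The second benefit is delicate. Uniform convergence fails in high dimension, and empirical risk minimization can overfit [9, 16, 23]. The standard remedies are stochastic gradient descent and strongly convex regularization, and both rely on the coordinates in which the loss is convex.

Many non-convex objectives are convex in other coordinates. Chauhan, Vlatakis-Gkaragkounis and Jordan [10] study inference from correlated streams for such *latent convex* objectives $\ell=f\circ\chi$. Their SHADE estimator, following [22], uses the Jacobian of a smooth representation $\chi$, and their guarantees are asymptotic for a fixed problem. In applications, the dimension is large and $\chi$ may be implicit or non-differentiable. This leads to a more basic question:

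*Does the existence of convexifying coordinates make a problem learnable, uniformly in the dimension, when those coordinates are unknown and have no smoothness?*

The closest earlier result is due to Fatkhullin, He and Hu [15]. Without access to $\chi$, they obtain sample complexity $\tilde O(\varepsilon^{-3})$, and $\tilde O(\varepsilon^{-1})$ under latent strong convexity. They require weak convexity in the original parameters, and their bounds grow with its modulus. One concave kink introduced by $\chi$ makes that modulus infinite. The regret bounds in [3, 17] require a smooth representation satisfying a compatibility condition. General non-smooth theory [11] gives approximate stationarity rather than small risk. To our knowledge, dimension-free consistency under an arbitrary unknown bi-Lipschitz representation was not known.

**Our Results & Techniques.** The answer depends on where convexity is assumed.

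- If the *sample losses* are convex in common latent coordinates, the answer is yes. For $G$-Lipschitz losses and normalized latent diameter $R$, Theorem 2 reaches excess risk $\varepsilon$ with $\exp(O(G^2R^2/\varepsilon^2))$ independent observations. It also covers $\beta$-mixing streams.
- Under latent smoothness, strong convexity and conditions on the samples and the stream, Theorems 3 and 4 give a dimension-free $1/n$ rate and asymptotic normality. Here $\chi$ is Lipschitz but need not be differentiable.
- If only the *population risk* is latent convex, the answer is no (Theorem 5). This differs from ordinary convexity, where population convexity suffices for stochastic gradient descent.

The main idea is to keep one observation at each dyadic time scale and take small proximal steps on their average. The path can overfit an observation only by reacting to it during that observation's lifetime. A random path of bounded energy in Hilbert space cannot be unpredictable at many scales at once. At most scales, therefore, empirical progress is also population progress.

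This geometric fact is Markov convexity, introduced by Lee, Naor and Peres [19] following Bourgain [6]; see also [20]. Passing from stability to generalization is classical [7]. Multiscale update schedules also appear in swap-regret minimization [12, 21]. Our contribution is to use Markov convexity to obtain stability when no strongly convex regularizer is available.

We do not know whether the logarithmic rate is optimal. The only lower bound we have for that class is the convex one, of order $n^{-1/2}$.

## 2. Problem setup and preliminaries

Let $\Theta\subseteq\mathbb R^d$ be closed, with the Euclidean norm. We observe a stationary stream $\omega_1,\omega_2,\dots$ in a Polish space, with marginal law $\Pi$. The loss $L(\theta;\omega)$ is continuous in $\theta$ and integrable in $\omega$. The population risk and its infimum are

$$\ell(\theta)=\mathbb E[L(\theta;\omega)],\qquad \ell^*=\inf_\Theta\ell .$$

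An estimator has full access to the observed functions $L(\cdot;\omega_i)$. It is not given the factorization below.

**Definition 1 (Samplewise Latent Convex Loss)** *A* representation *is a map $\chi:\Theta\to\mathcal X$ into a convex subset of a normed space with the following lifting property. For all $\theta\in\Theta$ and $x'\in\mathcal X$, some $\theta'\in\Theta$ satisfies*

$$\chi(\theta')=x',\qquad \|\theta'-\theta\|\le\|x'-\chi(\theta)\|. \tag{Lift}$$

*The loss is* samplewise latent convex *if $L(\theta;\omega)=f(\chi(\theta);\omega)$ for one representation $\chi$, and every $f(\cdot;\omega)$ is convex.*

A bijection with $\|\chi(\theta)-\chi(\theta')\|\ge\sigma_{\min}\|\theta-\theta'\|$ satisfies (Lift) after division by $\sigma_{\min}$. The definition also permits non-injective maps. We use two separate sets of assumptions.

**Assumptions A (Lipschitz Losses)** *The loss is samplewise latent convex, $\operatorname{diam}\mathcal X\le R$, and every $L(\cdot;\omega)$ is $G$-Lipschitz.*

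**Assumptions B (Smooth Latent Risk)** *We have $L(\theta;\omega)=f(\chi(\theta);\omega)$ for a $K$-Lipschitz representation onto a Euclidean space $\mathcal X=\mathbb R^m$. Moreover:*

- *$f(x)=\mathbb E f(x;\omega)$ is $\mu$-strongly convex, has $\Lambda$-Lipschitz gradient, and has minimizer $x^*$.*
- *Each sample is weakly convex in the latent space: for a measurable $g$ and all $x,y,\omega$,*
$$f(y;\omega)\ge f(x;\omega)+\langle g(x;\omega),y-x\rangle-\tfrac\Lambda2\|y-x\|^2 .$$
- *$\mathbb E\|g(x;\omega)-\nabla f(x)\|^2\le\sigma^2+\Lambda^2\|x-x^*\|^2$.*

**Notation:** We write $\kappa=\Lambda K^2/\mu\ge1$. Minimizers are chosen measurably, with ties broken in any way.

## 3. Estimation without the representation

Fix $N\ge1$ and put $T=2^N$. For $0\le k<N$, let $\mathcal I_k$ be the partition of $\{0,\dots,T-1\}$ into consecutive intervals of length $2^k$. Assign a new observation $\omega_I$ to each interval $I$ when it begins. The window loss at time $t$ is

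$$W_t(\theta)=\frac1N\sum_{k=0}^{N-1}L(\theta;\omega_{I_k(t)}),\qquad t\in I_k(t)\in\mathcal I_k .$$

One *round* performs the updates

$$\theta_{t+1}\in\arg\min_{\theta\in\Theta}\Big\{W_t(\theta)+\frac{T}{2\tau}\|\theta-\theta_t\|^2\Big\},\qquad 0\le t<T. \tag{Window}$$

The *dyadic window estimator* starts anywhere in $\Theta$ and runs $\lfloor\sqrt N\rfloor$ consecutive rounds with $\tau=R/G$. It returns the last iterate. It stores $N$ observations at a time and uses $\lfloor\sqrt N\rfloor(2^{N+1}-2)\le4^N$ in total.

Under Assumptions B, one time scale is enough. We use the stochastic proximal point method [1, 13]:

$$\theta_{t+1}\in\arg\min_{\theta\in\Theta}\Big\{\frac1{|\Omega_t|}\sum_{\omega\in\Omega_t}L(\theta;\omega)+\frac1{2\tau}\|\theta-\theta_t\|^2\Big\},\qquad \tau=\frac1{4\Lambda K^2}. \tag{Prox}$$

The batches $\Omega_t$ are specified below. Both subproblems are continuous and coercive under their respective assumptions, so their minima exist.

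## 4. Main results

### 4.1 Correlated Data Streams

Let $\beta(k)$ be the supremum over $s$ of the total variation distance between the joint law of $(\omega_i)_{i\le s}$ and $(\omega_i)_{i\ge s+k}$ and the product of their laws. Let $\phi(k)$ be the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $s$ and over events $A,B$ in these two parts of the stream, with $\mathbb P(A)>0$. Then $\beta\le\phi$.

Theorems 3 and 4 assume

$$c_\phi:=1+4\sum_{k\ge1}\phi(k)^{1/2}<\infty .$$

This holds under the mixing rate assumed in [10]. Any upper bound may be used in place of $c_\phi$.

**Descent Parameters** *For (Prox), put $M=\lceil12\kappa\rceil$ and $B_0=\lceil8c_\phi\kappa^2\rceil$. Let $J$ be the largest integer with $MB_02^{J+1}\le n/2$. Stage $j=1,\dots,J$ takes $M$ steps, each using $B_j=B_02^j$ consecutive observations. After each batch, discard $\lfloor n/(2MJ)\rfloor$ observations. Denote the final iterate by $\tilde\theta_n$.*

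### 4.2 Consistency

**Theorem 2 (Dimension-Free Consistency)** *Suppose Assumptions A hold. Let $N,q\ge1$ be integers with $q4^N\le n$. Run the dyadic window estimator on $\omega_q,\omega_{2q},\dots$. Its output satisfies*

$$\mathbb E\,\ell(\hat\theta)-\ell^*\le GR\Big(\frac{18}{\sqrt N}+4^N\beta(q)\Big).$$

For independent data, take $q=1$ and $N=\lfloor\log_4n\rfloor$. If $\beta(k)=O(k^{-a})$ for some $a>0$, take the largest $N$ with $4^N\le n^{a/(2+2a)}$, and $q=\lfloor n/4^N\rfloor$. Then $4^N\beta(q)=O(n^{-a/2})$, so the rate is again $O(GR/\sqrt{\log n})$.

Under any known bound on $\beta(k)$ that tends to zero, letting $N$ grow slowly gives consistency. All these statements are uniform in $d$ and $\chi$.

### 4.3 Asymptotic Behavior

**Theorem 3 (Parametric Rate)** *Suppose Assumptions B hold, $c_\phi<\infty$, and $n\ge1000c_\phi\kappa^3$. There is an absolute constant $C$ such that, for every $\delta>0$,*

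$$\ell(\tilde\theta_n)-\ell^*\le\frac C\delta\Big(\frac{c_\phi\kappa K^2\sigma^2}{\mu n}+\frac{c_\phi^2\kappa^6(\ell(\theta_0)-\ell^*)}{n^2}\Big)$$

*with probability at least $1-\delta-Cc_\phi^2\kappa^3(\log n)^3/n^2$.*

A local refit, which revisits the data, gives the sandwich limit. Let $\theta_n^\dagger$ minimize $n^{-1}\sum_{i\le n}L(\theta;\omega_i)$ over $\{\theta\in\Theta:\|\theta-\tilde\theta_n\|\le n^{-2/5}\}$.

**Theorem 4 (Asymptotic Normality)** *Consider a sequence of problems satisfying Assumptions B, with arbitrary dimensions. Let $K,\mu,\Lambda,\sigma$ be fixed and the initial excess risks bounded. Let the coefficients $\phi(k)^{1/2}$ have a common summable bound. Suppose also that every $f(\cdot;\omega)$ has a $\Lambda$-Lipschitz Hessian with $0\preceq\nabla^2f(x;\omega)\preceq\Lambda I$.*

*Let $\psi$ have $\Lambda$-Lipschitz gradient and $\|\nabla\psi(x^*)\|\le\Lambda$. Put $H=\nabla^2f(x^*)$ and $Y_i=-\nabla\psi(x^*)^\top H^{-1}\nabla f(x^*;\omega_i)$. Then*

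$$\sqrt n\,\big(\psi(\chi(\theta_n^\dagger))-\psi(x^*)\big)=\frac1{\sqrt n}\sum_{i=1}^nY_i+o_P(1).$$

*Suppose further that $\mathbb E|Y_1|^p$ is bounded for some $p>2$, and that $s_n^2=\mathbb EY_1^2+2\sum_{k\ge1}\mathbb E[Y_1Y_{1+k}]$ is bounded away from zero. Then the left side, divided by $s_n$, converges in law to $\mathcal N(0,1)$.*

For example, $\psi=f(\cdot;\omega_0)$ gives the fitted loss $L(\theta_n^\dagger;\omega_0)$ at a test point with bounded latent gradient. This statistic can be computed without $\chi$.

### 4.4 Limits of Latent Convexity

**Theorem 5 (Lower Bounds)** *Let $d\ge32$, and let the observations be independent. The representations below are bijections whose bi-Lipschitz constants are absolute.*

*(a) Let $\Theta$ be the unit ball. For each $n$, there is a family of problems with $1$-Lipschitz sample losses whose population risks are linear in latent coordinates. On some member of the family, any given estimator satisfies*
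$$\mathbb E\ell(\hat\theta)-\ell^*\ge\tfrac1{120}\min\{1,\sqrt{d/n}\}.$$

*(b) Let $\Theta=\mathcal X=\mathbb R^d$. There is a family with latent risk $c\|x\|^2$ for an absolute $c>0$, minimizers of norm one, and locally Lipschitz sample losses with $\|\nabla L(\theta;\omega)\|\le C(1+\|\theta\|)$ almost everywhere. If $n\le d/32$, every estimator has expected excess risk at least $1/4$ on some member.*

*(c) There is a family of noise-free problems satisfying Assumptions A with absolute $G,R$. Any method restricted to $Q$ value and Clarke-subgradient queries has worst-case expected excess risk at least $\frac1{10}(1-(Q+1)e^{-d/8})$.*

The order in (a) matches the uniform convergence rate for arbitrary Lipschitz losses on the ball. Population latent convexity alone therefore gives no minimax improvement. Part (b) shows that Theorem 3 also needs its samplewise hypothesis. Part (c) shows that the estimator of Theorem 2 cannot be replaced by a gradient method with dimension-free query cost.

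These representations have a conical singularity. The lower bounds do not conflict with results for smooth $\chi$.

## 5. Examples

**Latent Linear Model:** Let $\chi(\theta)=2(\theta+W_2\,\mathrm{ReLU}(W_1\theta))$ with $\|W_1\|\|W_2\|\le1/2$. This is a bijection of $\mathbb R^d$ that multiplies distances by factors in $[1,3]$. Let $\Theta$ be the preimage of the unit ball. For covariates $\|z\|\le1$, the absolute loss $|y-\langle z,\chi(\theta)\rangle|$ satisfies Assumptions A with $G=3$ and $R=2$. It need not be weakly convex in $\theta$.

**Overparameterized Representations:** A $C^1$ map $\chi:\mathbb R^d\to\mathbb R^m$ whose Jacobian satisfies $I\preceq\mathbf J\mathbf J^\top\preceq K^2I$ is a $K$-Lipschitz representation. To lift from $x$ to $x'$, follow $\dot\theta=\mathbf J(\theta)^+(x'-x)$ for unit time.

**Unknown Geometries:** Suppose $\Theta$ carries an unknown geodesic metric $D$ with $\|\theta-\theta'\|\le D(\theta,\theta')\le R$. Suppose the sample losses are $G$-Lipschitz in the Euclidean norm and convex along the geodesics of $D$. Then property (A.1) below holds. That property is the only use of latent convexity in Theorem 2, so the theorem applies with no curvature bound.

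## 6. Conclusion

For Lipschitz losses on bounded domains, dimension-free convex learnability is preserved by an unknown bi-Lipschitz change of coordinates shared by the samples. Latent convexity of the population risk alone does not suffice. It remains open whether a polynomial number of samples is enough under Assumptions A.

## References

[1] H. Asi and J. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[3] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

[4] H. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

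[5] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

[6] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 1986.

[7] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[8] R. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2005.

[9] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[10] R. Chauhan, E.-V. Vlatakis-Gkaragkounis, and M. I. Jordan. Statistical inference in latent convex objectives with stream data. Manuscript.

[11] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[12] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0. *STOC*, 2024.

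[13] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[14] S. Utev. On the central limit theorem for $\varphi$-mixing arrays of random variables. *Theory Probab. Appl.*, 1990.

[15] I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.

[16] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[17] U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.

[18] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.

[19] J. Lee, A. Naor, and Y. Peres. Trees and Markov convexity. *Geom. Funct. Anal.*, 2009.

[20] M. Mendel and A. Naor. Markov convexity and local rigidity of distorted metrics. *J. Eur. Math. Soc.*, 2013.

[21] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

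[22] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. *NeurIPS*, 2023.

[23] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

## Appendix A. Background

### A.1. Common descent

The following interpolation is the usual starting point under hidden convexity; compare [15]. What matters here is that one point works for every observation.

**Lemma A.1** *Under Assumptions A, for all $\theta,\theta^\circ\in\Theta$ and $s\in[0,1]$, there is $\theta'\in\Theta$ such that*

$$\|\theta'-\theta\|\le sR,\qquad L(\theta';\omega)\le(1-s)L(\theta;\omega)+sL(\theta^\circ;\omega)\quad\text{for all }\omega. \tag{A.1}$$

*In particular, $0\le\ell(\theta)-\ell^*\le GR$.*

**Proof** Lift $(1-s)\chi(\theta)+s\chi(\theta^\circ)$ and use convexity. The last claim follows from $s=1$ and the Lipschitz bound. ■

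### A.2. Facts about mixing

We use four standard results.

**(M1)** The joint law of $P$ blocks, with index distance at least $k$ between successive blocks, is within $(P-1)\beta(k)$ in total variation of the product of their laws [5].

**(M2)** Suppose $U,V$ depend on parts of the stream lying on opposite sides of a gap of index distance $k$. On an enlarged space, $V$ has a copy $V'$ independent of $U$ with $\mathbb P(V'\ne V)\le\beta(k)$ [4].

**(M3)** For real square-integrable $U,V$ as in (M2), $|\operatorname{Cov}(U,V)|\le2\phi(k)^{1/2}\|U\|_2\|V\|_2$ [8]. Applying this coordinatewise to a centered vector function $h$ gives

$$\mathbb E\Big\|\sum_{i=1}^Bh(\omega_i)\Big\|^2\le c_\phi B\,\mathbb E\|h(\omega_1)\|^2. \tag{A.2}$$

**(M4)** Consider a centered triangular array whose $\phi$-coefficients tend to zero uniformly over rows. If it satisfies Lindeberg's condition, normalized by the variances of the row sums, then the standardized row sums converge to $\mathcal N(0,1)$ [14].

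Monotonicity of $\phi$ also gives $\beta(k)\le\phi(k)\le c_\phi^2/k^2$.

## Appendix B. Proofs of consistency

The proof of Theorem 2 has three steps.

1. Lemma B.1 bounds the unpredictability of a random path, summed over all dyadic scales.
2. Lemma B.2 uses this bound to compare empirical and population progress.
3. Lemma B.3 combines that comparison with (A.1) to analyze one round.

### B.1. Martingale bounds

Let $(\theta_t)_{t=0}^T$ be a square-integrable Euclidean process adapted to $(\mathcal F_t)$. For $I=[u,u+2^k)\in\mathcal I_k$, define

$$D_I=\theta_{u+2^k}-\theta_u,\qquad m_I=\mathbb E[D_I\mid\mathcal F_u],\qquad v_I=\mathbb E\|D_I-m_I\|^2 .$$

Put $V_k=2^{-k}\sum_{I\in\mathcal I_k}v_I$ and $\mathcal E=\sum_{t<T}\mathbb E\|\theta_{t+1}-\theta_t\|^2$. The next lemma is a dyadic form of the Markov convexity of Hilbert space [19, 20]. We include a direct proof.

**Lemma B.1 (Predictability at Most Scales)** $\sum_{k=0}^{N-1}V_k\le6\mathcal E$.

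**Proof** Put $a_k=2^{-k}\sum_{I\in\mathcal I_k}\mathbb E\|m_I\|^2$, so that $V_0+a_0=\mathcal E$.

Let $P\in\mathcal I_{k+1}$ start at $u$ and have left and right halves $I,I'$. Write $y_P=m_{I'}-\mathbb E[m_{I'}\mid\mathcal F_u]$. Then

$$D_P-m_P=(D_I-m_I)+y_P+(D_{I'}-m_{I'}).$$

The first two terms are measurable at the start of $I'$, and the third has conditional mean zero there. Since $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$,

$$v_P\le\tfrac32v_I+3\mathbb E\|y_P\|^2+v_{I'} .$$

Also $m_P=m_I+\mathbb E[m_{I'}\mid\mathcal F_u]$, so

$$\mathbb E\|m_P\|^2\le2\mathbb E\|m_I\|^2+2\mathbb E\|m_{I'}\|^2-2\mathbb E\|y_P\|^2 .$$

Set $w_k=2^{-k}\sum_{P\in\mathcal I_{k+1}}\mathbb E\|y_P\|^2$. Summing the two inequalities over $P$ gives

$$V_{k+1}\le\tfrac34V_k+\tfrac32w_k,\qquad a_{k+1}\le a_k-w_k .$$

The second inequality yields $\sum_kw_k\le a_0$. The first then yields $\sum_kV_k\le4V_0+6a_0\le6\mathcal E$. ■

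### B.2. Consistency preliminaries and proof

For the next two lemmas, the observations are independent, and $(\theta_t)$ is one round of (Window) from a fixed $\theta_0$. Let $\mathcal F_t$ be generated by the observations whose intervals start strictly before $t$. Then $\theta_t$ is $\mathcal F_t$-measurable.

Each step has length at most $2\tau G/T$, so the path is bounded. Put $Z=\sqrt{T\mathcal E}$. By Cauchy–Schwarz, $\mathbb E\|\theta_t-\theta_0\|\le Z$ for every $t$.

**Lemma B.2 (Generalization Along the Path)**

$$\mathbb E\ell(\theta_T)-\ell(\theta_0)\le\sum_{t<T}\mathbb E\big[W_t(\theta_{t+1})-W_t(\theta_t)\big]+GZ\sqrt{12/N}.$$

**Proof** Fix $I=[u,u')\in\mathcal I_k$. The observation $\omega_I$ is independent of $\mathcal F_u$, so $\mathbb EL(\theta_u;\omega_I)=\mathbb E\ell(\theta_u)$.

Rerun the algorithm from time $u$, replacing every observation drawn at or after that time by an independent copy. Call the resulting iterate at time $u'$ by the name $\theta'$. It is independent of $\omega_I$. Given $\mathcal F_u$, it is an independent copy of $\theta_{u'}$. Hence

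$$\mathbb EL(\theta';\omega_I)=\mathbb E\ell(\theta_{u'}),\qquad \mathbb E\|\theta'-\theta_{u'}\|^2=2v_I .$$

The Lipschitz bound now gives

$$\mathbb E[\ell(\theta_{u'})-\ell(\theta_u)]\le\mathbb E[L(\theta_{u'};\omega_I)-L(\theta_u;\omega_I)]+G\sqrt{2v_I}.$$

Sum over $I\in\mathcal I_k$ and average over $k$. The left side telescopes. The empirical increments add up to $\sum_t[W_t(\theta_{t+1})-W_t(\theta_t)]$. For the remaining terms, two applications of Cauchy–Schwarz and Lemma B.1 give

$$\frac1N\sum_k\sum_{I\in\mathcal I_k}\sqrt{2v_I}\le\frac1N\sum_k\sqrt{2TV_k}\le\sqrt{\frac{12T\mathcal E}N}.\qquad\blacksquare$$

**Lemma B.3 (Descent Inequality)** *For $\tau=R/G$, every $\theta^\circ\in\Theta$ and every $S\in[0,1]$,*

$$\mathbb E\ell(\theta_T)-\ell(\theta^\circ)\le(1-S)\big(\ell(\theta_0)-\ell(\theta^\circ)\big)+GR\Big(\frac32S^2+\frac{12}N\Big).$$

**Proof** Compare $\theta_{t+1}$ with the point supplied by (A.1) for $\theta=\theta_t$ and $s=S/T$:

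$$W_t(\theta_{t+1})-W_t(\theta_t)+\frac T{2\tau}\|\theta_{t+1}-\theta_t\|^2\le-\frac ST\big(W_t(\theta_t)-W_t(\theta^\circ)\big)+\frac{S^2R^2}{2\tau T}.$$

We have $\mathbb EW_t(\theta^\circ)=\ell(\theta^\circ)$ and $\mathbb EW_t(\theta_t)\ge\ell(\theta_0)-GZ$. Sum over $t$ and apply Lemma B.2:

$$\mathbb E\ell(\theta_T)-\ell(\theta_0)\le-S\big(\ell(\theta_0)-\ell(\theta^\circ)\big)+\frac{S^2R^2}{2\tau}+GZ\big(S+\sqrt{12/N}\big)-\frac{Z^2}{2\tau}.$$

The last two terms total at most $\frac12\tau G^2(S+\sqrt{12/N})^2\le\tau G^2(S^2+12/N)$. Substitute $\tau=R/G$. ■

**Proof of Theorem 2** First suppose the observations are independent. Fix $\theta^\circ$, and let $e_j$ be the expected risk after $j$ rounds minus $\ell(\theta^\circ)$. Apply Lemma B.3 conditionally on the earlier rounds, with $S=2/(j+2)$:

$$(j+1)(j+2)e_{j+1}\le j(j+1)e_j+6GR+\frac{12GR}N(j+1)(j+2).$$

Let $r=\lfloor\sqrt N\rfloor$. Summing over $0\le j<r$ gives

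$$e_r\le\frac{6GR}{r+1}+\frac{4GR(r+2)}N\le\frac{18GR}{\sqrt N}.$$

Now let $\ell(\theta^\circ)\downarrow\ell^*$.

For a mixing stream, (M1) puts the law of the observations used within $4^N\beta(q)$ of the independent law. The excess risk lies in $[0,GR]$, so its expectation changes by at most $GR\,4^N\beta(q)$. ■

## Appendix C. Proofs of asymptotic normality

We first prove the rate of the preliminary estimator. We then show that the local refit is accurate in every fixed direction, even when the empirical Hessian is singular.

### C.1. The parametric rate

**Proof of Theorem 3** The schedule uses at most $n$ observations. By (M1), making its batches independent costs at most $4c_\phi^2(MJ)^3/n^2$ in total variation. Since $M\le13\kappa$ and $J\le\log_2n$, this is covered by the stated failure probability. We therefore assume independent batches.

Condition on $\theta_t$. Write $x=\chi(\theta_t)$, $x'=\chi(\theta_{t+1})$, $z=\|\theta_{t+1}-\theta_t\|$ and $e=f(x)-f(x^*)$. Let $F$ be the latent loss averaged over the current batch of size $B$, and let $\zeta$ be the batch average of $g(x;\omega)-\nabla f(x)$.

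Taking expectations in the weak convexity inequality shows that $\mathbb Eg(x;\omega)=\nabla f(x)$. Thus (A.2) and strong convexity give

$$\mathbb E\|\zeta\|^2\le\frac{c_\phi}B\Big(\sigma^2+\frac{2\Lambda^2e}\mu\Big).$$

Smoothness of $f$, weak convexity of $F$, and $\|x'-x\|\le Kz$ imply

$$f(x')-f(x)\le F(x')-F(x)+K\|\zeta\|z+\Lambda K^2z^2 .$$

Lift $y=x-\tau\nabla f(x)$ and compare with it in (Prox):

$$F(x')+\frac{z^2}{2\tau}\le F(y)+\frac\tau2\|\nabla f(x)\|^2 .$$

Here $\Lambda K^2=1/(4\tau)$ and $K\|\zeta\|z-z^2/(4\tau)\le\|\zeta\|^2/(4\Lambda)$. Moreover,

$$\mathbb E[F(y)-F(x)]=f(y)-f(x)\le-\tfrac78\tau\|\nabla f(x)\|^2 .$$

Combine these facts with $\|\nabla f(x)\|^2\ge2\mu e$ and $B\ge8c_\phi\kappa^2$:

$$\mathbb Ef(x')-f(x^*)\le\Big(1-\frac3{16\kappa}\Big)e+\frac{\mathbb E\|\zeta\|^2}{4\Lambda}\le\Big(1-\frac1{8\kappa}\Big)e+\frac{c_\phi\sigma^2}{4\Lambda B}.$$

The expected excess risk $e_j$ after stage $j$ therefore satisfies

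$$e_j\le\frac{e_{j-1}}4+\frac{2c_\phi K^2\sigma^2}{\mu B_j},\qquad\text{so}\qquad e_J\le4^{-J}e_0+\frac{4c_\phi K^2\sigma^2}{\mu B_J}.$$

The condition on $n$ ensures $J\ge1$. Maximality of $J$ gives $B_J=B_02^J>n/(8M)$. Markov's inequality finishes the proof. ■

### C.2. Establishment of asymptotic normality

Work under the hypotheses of Theorem 4. Let $\bar g$ and $\hat H$ be the sample averages of $\nabla f(x^*;\omega_i)$ and $\nabla^2f(x^*;\omega_i)$. No constant below depends on the dimensions.

**Lemma C.1** $\mathbb E\|(\hat H-H)H^{-1}\bar g\|=O(n^{-3/4})$.

**Proof** Split the indices into at most $b=\lceil\sqrt n\rceil$ consecutive segments of length at most $b$. Let $h$ be the contribution of one segment to $H^{-1}\bar g$. By (A.2), $\|h\|_{L^2}=O(\sqrt b/n)$.

Write $\hat H-H=E^-+E^0+E^+$. The term $E^0$ collects the centered Hessians within distance $b$ of the segment, and $E^-,E^+$ collect the remaining earlier and later ones. Then $\|E^0\|\le3\Lambda b/n$ and $\|E^\pm\|\le\Lambda$.

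For either sign, use (M2) to obtain a copy $h'$ of $h$ independent of $E^\pm$. By (A.2) and Cauchy–Schwarz,

$$\mathbb E\|E^\pm h\|\le\mathbb E\|E^\pm h'\|+\Lambda\,\mathbb E\big[\|h\|\mathbf 1\{h\ne h'\}\big]=O\big(n^{-1/2}+\beta(b)^{1/2}\big)\|h\|_{L^2}.$$

Since $\beta(b)^{1/2}=O(1/b)$, each segment contributes $O(\sqrt b\,n^{-3/2})$. Sum over the segments. ■

**Proof of Theorem 4** Put $x_e=x^*-H^{-1}\bar g$. By (A.2) and Theorem 3, both $x_e$ and $\chi(\tilde\theta_n)$ are within $O_P(n^{-1/2})$ of $x^*$. By (Lift), with probability tending to one, $x_e$ has a preimage that is feasible for the refit. On that event, the empirical loss at $\chi(\theta_n^\dagger)$ is at most that at $x_e$.

Let $\Delta=\chi(\theta_n^\dagger)-x_e$, so $\|\Delta\|=O_P(n^{-2/5})$. Expand both empirical losses at $x^*$, using $\bar g+\hat H(x_e-x^*)=-(\hat H-H)H^{-1}\bar g$. With Lemma C.1, this gives

$$\tfrac12\langle\Delta,\hat H\Delta\rangle\le\big\langle(\hat H-H)H^{-1}\bar g,\Delta\big\rangle+O_P(n^{-6/5})=O_P(n^{-23/20}).$$

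Put $w=H^{-1}\nabla\psi(x^*)$, a deterministic bounded vector. Since $0\preceq\hat H\preceq\Lambda I$, (A.2) yields

$$|\langle\nabla\psi(x^*),\Delta\rangle|\le\sqrt\Lambda\,\|w\|\langle\Delta,\hat H\Delta\rangle^{1/2}+\|(\hat H-H)w\|\,\|\Delta\|=o_P(n^{-1/2}).$$

The Taylor remainder of $\psi$ is $O_P(n^{-4/5})$. This proves the linear expansion.

By (M3) and the common mixing bound, $\operatorname{Var}(n^{-1/2}\sum_iY_i)=s_n^2+o(1)$. The moment bound implies Lindeberg's condition, and (M4) gives the normal limit. ■

## Appendix D. Proofs of the lower bounds

We hide the region of low risk in one of exponentially many disjoint cones. Related packing and hiding arguments appear in [16, 18]. The additional task here is to make each risk latent convex with bounded distortion.

### D.1. The representation

Choose a maximal set $\mathcal V$ of unit vectors with pairwise inner products below $1/2$. The caps $\{u:\langle u,v\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $e^{-d/8}$ [2]. Thus $|\mathcal V|\ge e^{d/8}$. The closed cones $C_v$ of half-angle $\pi/6$ about these vectors meet only at the origin.

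Let $(a(\alpha),b(\alpha))$ be the piecewise linear path with the following breakpoints.

| $\alpha$ | $0$ | $\pi/12$ | $\pi/6$ | $\pi$ |
|---|---|---|---|---|
| $(a,b)$ | $(1,0)$ | $(1,1)$ | $(-1,1)$ | $(-1,0)$ |

For $\theta=r(v\cos\alpha+e\sin\alpha)$, with $e\perp v$ a unit vector, define

$$\chi_v(\theta)=r\big(a(\alpha)v+b(\alpha)e\big).$$

**Lemma D.1** *The map $\chi_v$ is a bijection of $\mathbb R^d$ with absolute bi-Lipschitz constants. It maps the Euclidean unit ball onto the unit ball of the norm $\nu_v(x)=\max\{|\langle x,v\rangle|,\|x-\langle x,v\rangle v\|\}$.*

**Proof** The path $(a,b)$ meets each ray of the closed upper half-plane exactly once, at a point with $\max\{|a|,b\}=1$. This proves that $\chi_v$ is a homeomorphism with the stated image.

Away from the axis and two conical surfaces, its derivative in orthonormal frames has diagonal blocks

$$\begin{pmatrix}a&a'\\b&b'\end{pmatrix}\qquad\text{and}\qquad\frac b{\sin\alpha}I_{d-2}.$$

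The first block has bounded entries. On the three pieces, its determinant is $12/\pi$, $24/\pi$ and $6/(5\pi)$. Also $1/3\le b/\sin\alpha\le4$. The map and its inverse are thus continuous and piecewise smooth, with derivatives bounded by absolute constants. Both are Lipschitz. ■

Multiplying $\chi_v$ by an absolute constant enforces (Lift).

### D.2. Proof of Theorem 5

For $\varepsilon\in(0,1]$, let $\Pi_v$ be the law of independent signs $(\omega_w)_{w\in\mathcal V}$, where $\omega_v$ has mean $\varepsilon$ and the others have mean zero. Its relative entropy to the uniform law is at most $\varepsilon^2$.

Draw $v$ uniformly from $\mathcal V$ and suppose $n\varepsilon^2\le d/32$. Since the interiors of the cones are disjoint, Fano's inequality gives, for every estimator,

$$\mathbb P(\hat\theta\in\operatorname{int}C_v)\le\frac{n\varepsilon^2+\log2}{d/8}\le\frac12. \tag{D.1}$$

**Proof (a)** Let $h_v(\theta)=r(1+a(\alpha))/2$. This function vanishes outside $C_v$. Its Lipschitz constant is at most $\sqrt{1+(12/\pi)^2}<4$. The supports meet only at the origin, so

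$$L(\theta;\omega)=\frac15\Big(\frac\varepsilon2\|\theta\|-\sum_{w\in\mathcal V}\omega_wh_w(\theta)\Big)$$

is $1$-Lipschitz for every $\omega$. Under $\Pi_v$, its expectation is

$$\ell_v(\theta)=-\frac\varepsilon{10}\langle v,\chi_v(\theta)\rangle .$$

This is linear on a convex latent domain. Its minimum on the unit ball is $-\varepsilon/10$, and it is nonnegative outside $\operatorname{int}C_v$. By (D.1), the average excess risk is at least $\varepsilon/20$. Choose $\varepsilon=\min\{1,\sqrt{d/(32n)}\}$. ■

**Proof (b)** Let $\rho_v(\theta)=\nu_v(\chi_v(\theta)-v)=\max\{|ra-1|,rb\}$. It vanishes at $v$ and equals $1+r$ outside $\operatorname{int}C_v$.

The radial map $\Psi_v(x)=x\,\nu_v(x)/\|x\|$, with $\Psi_v(0)=0$, is bi-Lipschitz with absolute constants. Indeed, its radial factor lies in $[2^{-1/2},1]$ and is $1$-Lipschitz on the sphere. Hence

$$\tfrac12\rho_v^2=\tfrac12\|\Psi_v(\chi_v-v)\|^2$$

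has the required latent form. Take $\varepsilon=1$ and define

$$L(\theta;\omega)=\tfrac12(1+\|\theta\|)^2-\tfrac12\sum_{w\in\mathcal V}\omega_w\big((1+\|\theta\|)^2-\rho_w(\theta)^2\big).$$

At most one summand is nonzero at any point, which gives the gradient bound. The population risk is $\rho_v^2/2$. Its minimum is zero, and it is at least $1/2$ outside $\operatorname{int}C_v$. Apply (D.1). ■

**Proof (c)** Use the deterministic loss $\ell_v$ from (a) with $\varepsilon=1$. It satisfies Assumptions A and equals $\|\theta\|/10$ outside $C_v$. At the origin, let the oracle return the subgradient $0$. This is a Clarke subgradient, because $\pm e/10$ are limits of gradients for any unit $e\perp v$.

Fix the method's randomness and run it on $\|\theta\|/10$. Its $Q$ queries and its output lie in at most $Q+1$ of the sets $C_v\setminus\{0\}$. For every other $v$, the run on $\ell_v$ is identical and has excess risk at least $1/10$. Average over $v$ and over the randomness. ■
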